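\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{setting}[theorem]{Setting}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fm}{\mathfrak m}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Collapse of stochastic gradient descent with constant\\
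learning rates in the training of neural networks with\\
ReLU activation for non-constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with small, non-summable learning rates is known to drive the risk of a ReLU network to zero when the target function is constant. It has been asked whether this extends to general target functions once the size of the network also tends to infinity. We show that the answer is negative for constant learning rates, however small they are. For one hidden layer of any width and for any initialization, the limit inferior of the risk is almost surely at least the risk of the best \emph{constant} function. This holds for noise-free data and a generic continuous target function. It also holds for every continuous target function under arbitrarily small uniform label noise. For networks of any depth and noisy labels, we prove that the excess risk at every accumulation point of SGD, and under every stationary distribution, is at least a positive constant which depends only on the data. A deep network can therefore remain accurate only if its parameters diverge.
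\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about stochastic gradient descent (SGD) is whether it learns a given target function when the artificial neural network (ANN) is large enough and the training is continued indefinitely. For constant target functions and the rectified linear unit (ReLU) activation the answer is positive. After the shallow case had been treated in \cite{CJRR,JR}, Hutzenthaler, Jentzen, Pohl, Riekert, and Scarpa \cite[Theorem~1.1]{HJPRS} proved for every architecture that the risk tends to zero almost surely and in expectation. Their learning rates only have to be small and non-summable. Constant learning rates are thus admissible, and these are the ones used in their simulations. In \cite[Section~1]{HJPRS} they pose the problem of proving or disproving a version of this theorem for general target functions, in which the size of the ANN tends to infinity along with the number of steps.

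Several results point towards a positive answer. For wide deep ReLU ANNs, SGD reaches a small true risk on time horizons which are limited in terms of the width; see, e.g., \cite{XZ,ZWLYZ}. For the gradient flow of certain shallow ANNs in which only the biases are trained, the risk vanishes if first the time and then the width tend to infinity \cite{IJR}.

The known negative results have other causes or give weaker conclusions. Very deep and narrow ANNs can be inactive from the start \cite{CJR,LSSK}. Gradient descent with zero initial biases is inconsistent for particular data distributions \cite{HS}. SGD can miss the optimal risk of a given architecture \cite{DHJ,DJR}, but this does not prevent the limiting risk from vanishing as the width grows at fixed depth.

SGD with a constant learning rate is a Markov chain, and its long-time behaviour is usually described through a stationary distribution which concentrates near minimizers. Such descriptions have been established under convexity or under smoothness and coercivity assumptions \cite{DDB,AIMM}.

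Closest in spirit to this article are works on the degeneration of ANNs under noisy training. Attraction of SGD to invariant sets of simpler networks is studied in \cite{CKYG}, and the death of a neuron is modelled as the absorption of a random walk in \cite{Dufort}. Dead neurons are observed to accumulate in continual learning \cite{Dohare}. We also refer to \cite{LJM} for a collapse of the effective width in the mean-field regime and to \cite{PLSO} for the concentration of Gibbs measures on dead networks. To our knowledge, none of these works bounds the long-time risk of plain SGD from below uniformly in the width.

In this article we answer the question of \cite{HJPRS} in the negative for the class of learning rates considered there. We first introduce the objects in our statements. The inputs take values in a cube $\cX=[a,b]^d$ with $a<b$. We assume that they are normalized so that $\cX$ is contained in the closed Euclidean unit ball; examples are $[0,1]$ and $[-d^{-1/2},d^{-1/2}]^d$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\sigma(t)=\max\{t,0\}$ for the ReLU function, which acts componentwise on vectors.

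An architecture consists of an integer $L\ge2$ and of layer dimensions $\ell_0=d$, $\ell_1,\dots,\ell_{L-1}\in\N$, $\ell_L=1$. A parameter vector $\theta=(W^k,B^k)_{k=1}^L\in\R^\fd$ collects the weights $W^k\in\R^{\ell_k\times\ell_{k-1}}$ and the biases $B^k\in\R^{\ell_k}$. Its realization $\cN^\theta$ is given by
\begin{equation}\label{eq:net}
h^0(x)=x,\qquad u^k(x)=W^kh^{k-1}(x)+B^k,\qquad h^k(x)=\sigma(u^k(x)),\qquad \cN^\theta(x)=u^L(x).
\end{equation}
Let $J(\theta,x)\in\R^\fd$ be the gradient of $\theta\mapsto\cN^\theta(x)$ as computed by backpropagation with $\sigma'=\mathbf 1_{(0,\infty)}$. This yields the generalized gradient used in \cite{HJPRS}.

Let $(X,Y)$ be an $\cX\times\R$-valued random variable with $\E[Y^2]<\infty$, let $S$ be the support of its distribution, and let $\cL(\theta)=\E[(\cN^\theta(X)-Y)^2]$ be the risk. The risk of the best constant function is $\Var(Y)$. An \emph{SGD process} with learning rate $\gamma>0$ and batch size $M\in\N$ satisfies
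\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\Theta_n+\frac{2\gamma}{M}\sum_{m=1}^M\bigl(Y^{n,m}-\cN^{\Theta_n}(X^{n,m})\bigr)J(\Theta_n,X^{n,m}),\qquad n\in\N_0,
\end{equation}
where the $(X^{n,m},Y^{n,m})$ are i.i.d.\ copies of $(X,Y)$ which are independent of $\Theta_0$. The distribution of $\Theta_0$ is arbitrary.

We call the data \emph{noisy around} $f\in C(\cX,\R)$ if there is $\eta>0$ with
\begin{equation}\label{eq:band}
\{(x,y)\in\cX\times\R\colon |y-f(x)|<\eta\}\subseteq S.
\end{equation}
This holds, for instance, if $X$ has support $\cX$ and $Y=f(X)+Z$, where $Z$ is independent of $X$ and is Gaussian or uniformly distributed on an arbitrarily short interval $[-\eta,\eta]$. A subset of $C(\cX,\R)$ is \emph{residual} if it contains a countable intersection of dense open sets for the supremum norm.

\begin{theorem}\label{thm:shallow}
There is a residual set $\cR\subseteq C(\cX,\R)$ with the following property. Let $L=2$, $\ell_1,M\in\N$, $\gamma\in(0,1/4]$, assume that $X$ has support $\cX$ and that $\P(X\in\partial\cX)=0$, and assume that
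\begin{enumerate}[(A)]
\item $Y=f(X)$ for some $f\in\cR$, or
\item the data are noisy around some $f\in C(\cX,\R)$.
\end{enumerate}
Then
\begin{enumerate}[(i)]
\item for every $\varepsilon>0$ there is $C\in\R$ such that every SGD process satisfies
\[
\textstyle\sum_{n=0}^\infty\P\bigl(\cL(\Theta_n)\le\Var(Y)-\varepsilon\bigr)\le C,
\]
\item every SGD process satisfies $\P\bigl(\liminf_{n\to\infty}\cL(\Theta_n)\ge\Var(Y)\bigr)=1$, and
\item every SGD process satisfies $\liminf_{n\to\infty}\E[\cL(\Theta_n)]\ge\Var(Y)$.
\end{enumerate}
\end{theorem}

The lower bound does not depend on the width, the learning rate, the batch size, or the initialization, and the iterates are not assumed to be bounded. In case (A) it equals $\Var(f(X))>0$. Hence the risk does not tend to zero if first the number of steps and then the width tend to infinity, no matter how $\gamma$, $M$, and $\Theta_0$ are adapted to the width. The same failure occurs for learning rates which decrease to zero slowly enough; see Corollary~\ref{cor:slow}.

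Our second result concerns all depths and all learning rates.

\begin{theorem}\label{thm:deep}
Let $L\ge2$, $\ell_1,\dots,\ell_{L-1},M\in\N$, $\gamma\in(0,\infty)$. Then there is a closed set $\cZ_*\subseteq\R^\fd$ such that
\begin{enumerate}[(i)]
\item for every SGD process, almost surely all accumulation points of $(\Theta_n)_{n\in\N_0}$ belong to $\cZ_*$, and every stationary distribution of \eqref{eq:sgd} is concentrated on $\cZ_*$,
\item for every $\theta\in\cZ_*$ the function $\cN^\theta$ is locally constant on the set of all $x$ for which $(x,\cN^\theta(x))$ is an interior point of $S\subseteq\R^{d+1}$,
\item if the data are noisy around a non-constant $f\in C(\cX,\R)$, then $\E[(\cN^\theta(X)-f(X))^2]\ge\kappa$ for all $\theta\in\cZ_*$, where $\kappa>0$ depends only on $f$, $\eta$, and the distribution of $X$, and
\item if $S=\cX\times I$ for a non-degenerate interval $I$, then $\cL(\theta)\ge\Var(Y)$ for all $\theta\in\cZ_*$.
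\end{enumerate}
\end{theorem}

Item (iv) covers regression with fully supported inputs and Gaussian noise. It also covers noise-free data for some bounded measurable target functions. Indeed, let $X$ be uniform. For each pair of a rational ball in $\cX$ and a rational $y\in[0,1]$, choose a nowhere dense compact subset of the ball of positive measure, with all these sets disjoint. Let $f$ equal $y$ on that set and $0$ outside all of them.

In the situations of (iii) and (iv), almost surely $|\Theta_n|\to\infty$ along every sequence of times at which the error stays a fixed amount below the stated level. Thus boundedness of the iterates and a small limiting risk, which are proved together for constant targets in \cite{HJPRS}, exclude each other at every depth.

The proofs start from the fact that a neuron of the first hidden layer which is inactive on all of $\cX$ never recovers. At most $\ell_1$ such deaths occur. SGD therefore spends only a finite time in any set from which a death has probability bounded away from zero. The difficulty is that with bounded labels and a small learning rate a single step is in general far too weak to kill a neuron. We treat the samples as controls. By pushing the realization up at one point and down at a nearby point we make it arbitrarily steep. For $L\ge3$ we show that its slope then grows faster than $|\theta|^2$, whereas a slope of larger order than $|\theta|^2$ allows one further sample to kill a neuron. For $L=2$ two further samples suffice. Generic continuous targets are handled by observing that rapid oscillations imitate noise.

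Two known tools enter this argument: the chain rule for backpropagation along Lipschitz curves \cite{BP}, and the balancedness of neighbouring layers \cite{DHL}, which also underlies the Lyapunov function of \cite{HJPRS}. The comparison of the growth of a margin with the growth of the norm is inspired by \cite{LL}.

We point out what is not proved. We obtain no estimate for the time of the collapse. It may be extremely long, so there is no conflict with the results for finite horizons. For $L\ge3$ we do not exclude a small risk along diverging parameters. The functions in our set $\cR$ are nowhere Lipschitz, so smooth targets are covered only in the presence of noise. Rapidly decaying learning rates and growing batch sizes are not considered.

The article is laid out as follows. Section~\ref{sec:traps} reduces both theorems to deterministic statements. Section~\ref{sec:deep} contains the steepening construction and the proof of Theorem~\ref{thm:deep}. Section~\ref{sec:shallow} treats one hidden layer and proves Theorem~\ref{thm:shallow}.

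\section{Deaths of neurons in the training of deep ANNs}\label{sec:traps}

In this section we introduce safe sequences, along which deaths become improbable. Lemma~\ref{lem:occupation} shows that SGD spends a finite time in every set without safe sequences. Lemma~\ref{lem:successor} shows that safety survives a step with a prescribed sample. This leads to the deterministic notion of a trap in Subsection~\ref{ssec:traps}.

\subsection{Mathematical framework}

\begin{setting}\label{set}
Consider an architecture, data $(X,Y)$ with support $S$, a learning rate $\gamma>0$, and a batch size $M$ as in \eqref{eq:net}--\eqref{eq:sgd}. Let $\cX^\circ$ be the interior of $\cX$, and for $x\in\R^d$ let $\bar x=(x,1)$. Let $\omega_i\in\R^{d+1}$ be the $i$-th row of $(W^1,B^1)$, so that $u^1_i(x)=\ip{\omega_i}{\bar x}$, and let $U(\omega)=\max_{x\in\cX}\ip{\omega}{\bar x}$. Neuron $i\in\{1,\dots,\ell_1\}$ is \emph{alive} if $U(\omega_i)>0$. It \emph{dies} in a step if it is alive before the step but not after it.

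For $\theta\in\R^\fd$, $x\in\cX$ let $\cD(\theta,x)\subseteq\R^\fd$ be the convex hull of all vectors
\begin{equation}\label{eq:backprop}
g=\bigl(\delta^kh^{k-1}(x)^{\top},\delta^k\bigr)_{k=1}^L,\qquad \delta^L=1,\qquad \delta^k=D^k(W^{k+1})^{\top}\delta^{k+1},
\end{equation}
where $D^k$ is diagonal with $D^k_{ii}=1$ if $u^k_i(x)>0$, $D^k_{ii}=0$ if $u^k_i(x)<0$, and $D^k_{ii}\in\{0,1\}$ otherwise.
\end{setting}

We have $J(\theta,x)\in\cD(\theta,x)$. If neuron $i$ is not alive, then \eqref{eq:sgd} does not change $\omega_i$. Hence at most $\ell_1$ steps of an SGD process contain a death. The normalization of $\cX$ ensures for all $x\in\cX^\circ$, $z\in\cX$ that
\begin{equation}\label{eq:geometry}
|\bar x|^2<2\qquad\text{and}\qquad \ip{\bar x}{\bar z}\ge1-|x|>0 .
\end{equation}
In particular, for $x\in\cX^\circ$ the function $t\mapsto U(\omega+t\bar x)$ is strictly increasing, and
\begin{equation}\label{eq:kill}
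U(\omega-t\bar x)\le\sqrt2\,|\omega|-t(1-|x|)\qquad\text{for all }t\ge0 .
\end{equation}

\subsection{Properties of the generalized gradients}

\begin{lemma}\label{lem:D}
Assume Setting~\ref{set}. Then
\begin{enumerate}[(i)]
\item $\cD$ is locally bounded and has a closed graph and non-empty compact convex values,
\item every $g\in\cD(\theta,x)$ has the form $(\delta^kh^{k-1}(x)^\top,\delta^k)_{k=1}^L$, where $\delta^L=1$ and, for $k<L$,
\[
\delta^k_i=((W^{k+1})^\top\delta^{k+1})_i\ \text{ if }u^k_i(x)>0,\qquad \delta^k_i=0\ \text{ if }u^k_i(x)<0,
\]
so that in particular $\delta^k_iu^k_i(x)=((W^{k+1})^\top\delta^{k+1})_i\,h^k_i(x)$, and
\item for every Lipschitz curve $(\theta_t)$, every $x\in\cX$, and almost every $t$ it holds for all $g\in\cD(\theta_t,x)$ that $\frac{d}{dt}\cN^{\theta_t}(x)=\ip{g}{\dot\theta_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
For fixed matrices $D^k$ the vector \eqref{eq:backprop} is continuous in $(\theta,x)$. Matrices which are admissible at a point sufficiently close to $(\theta,x)$ are admissible at $(\theta,x)$. This gives (i). The relations in (ii) hold for the vectors \eqref{eq:backprop} and are preserved by convex combinations.

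For (iii), note that $u^k_i(x)$ and $h^k_i(x)$ are locally Lipschitz functions of $t$. For almost every $t$ all of them are differentiable, and $\dot u^k_i=0$ whenever $u^k_i=0$. At such times $\dot h^k=D^k\dot u^k$ for all admissible $D^k$, and differentiating \eqref{eq:net} gives (iii).
\end{proof}

\subsection{Safe sequences and occupation times of SGD processes}

For $j\in\N$ let $K_j=\{x\in\cX\colon\operatorname{dist}(x,\partial\cX)\ge1/j\}$. Consider SGD started in $\theta$, and let $\pi_j(\theta)$ be the probability that for some $n\le j$ a neuron dies in the $n$-th step and all inputs of the first $n$ steps lie in $K_j$. Then $\pi_j\le\pi_{j+1}$.

\begin{definition}
A sequence $(\theta_n)$ in $\R^\fd$ is \emph{safe} if $\lim_{n\to\infty}\pi_j(\theta_n)=0$ for every $j\in\N$. We denote by $\cZ_*$ the set of limits of convergent safe sequences.
\end{definition}

Subsequences of safe sequences are safe, and a diagonal argument shows that $\cZ_*$ is closed.

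\begin{lemma}\label{lem:occupation}
Assume Setting~\ref{set} and let $G\subseteq\R^\fd$ be a Borel set which contains no safe sequence. Then there is $C\in\R$ such that every SGD process satisfies $\sum_{n=0}^\infty\P(\Theta_n\in G)\le C$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:occupation}]
There are $j\in\N$, $c>0$ with $\pi_j\ge c$ on $G$. Otherwise we could choose $\theta_j\in G$ with $\pi_j(\theta_j)<1/j$, and this sequence would be safe. By the Markov property, a death occurs in one of the steps $n+1,\dots,n+j$ with probability at least $c\,\P(\Theta_n\in G)$. At most $\ell_1$ steps contain a death, and each step lies in at most $j$ of these windows. Summing over $n$ proves the claim with $C=j\ell_1/c$.
\end{proof}

\begin{lemma}\label{lem:successor}
Assume Setting~\ref{set}, let $(\theta_n)$ be safe, and let $(x,y)\in S$ with $x\in\cX^\circ$. Then, after passing to a subsequence, there are batches $z_n\in(\cX\times\R)^M$, all of whose members converge to $(x,y)$, such that no neuron dies in the SGD step from $\theta_n$ with batch $z_n$ and such that the results $\theta_n^+$ of these steps form a safe sequence.
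\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:successor}]
Let $j$ satisfy $\operatorname{dist}(x,\partial\cX)\ge2/j$. Let $A_j$ be the event that all members of the first batch are within distance $1/j$ of $(x,y)$, so that $\P(A_j)>0$. For SGD started in $\theta$ the Markov property gives
\[
\pi_{j+1}(\theta)\ge\E\bigl[\mathbf 1_{A_j}\max\{\mathbf 1_{\{\text{death in step }1\}},\pi_j(\Theta_1)\}\bigr].
\]
Choose increasing indices $n_j$ with $\pi_{j+1}(\theta_{n_j})<\P(A_j)/j$. Then some batch in $A_j$ causes no death from $\theta_{n_j}$ and leads to a state $\theta^+_{n_j}$ with $\pi_j(\theta_{n_j}^+)<1/j$. These states form a safe sequence.
\end{proof}

We call $(\theta_n^+)$ a \emph{successor} of $(\theta_n)$ at $(x,y)$.

\subsection{Traps}\label{ssec:traps}

\begin{definition}
Let $O\subseteq\cX^\circ\times\R$. A closed set $\cZ\subseteq\R^\fd$ is an \emph{$(O,\gamma)$-trap} if for all $\theta\in\cZ$, $(x,y)\in O$ there is $g\in\cD(\theta,x)$ such that
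\[
\theta^+=\theta+rg,\qquad r=2\gamma(y-\cN^\theta(x)),
\]
belongs to $\cZ$ and satisfies $U(\omega_i^+)\ge0$ for all $i$ with $U(\omega_i)>0$. We call the passage from $\theta$ to $\theta^+$ a \emph{step of size $r$ at $x$} with \emph{label} $y$. A point $x$ is an \emph{inner point} of $\theta$ if $(x,\cN^\theta(x))\in O$.
\end{definition}

If $O$ is open, then the inner points of $\theta$ form an open set, and steps of all sufficiently small sizes and of both signs are available at each of them. We can choose $(x,y)$, but we cannot choose $g$.

\begin{lemma}\label{lem:trap}
Assume Setting~\ref{set}.
\begin{enumerate}[(i)]
\item The set $\cZ_*$ is an $(O,\gamma)$-trap for every $O\subseteq S\cap(\cX^\circ\times\R)$.
\item Let $\cZ_n$ be $(O_n,\gamma_n)$-traps with $\gamma_n\to\gamma$, and let every point of $O\subseteq\cX^\circ\times\R$ be the limit of a sequence of points $(x_n,y_n)\in O_n$. Then the set of all accumulation points of sequences $(\theta_n)$ with $\theta_n\in\cZ_n$ is an $(O,\gamma)$-trap.
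\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
For (i), let a safe sequence converge to $\theta$ and take a successor at $(x,y)\in O$. By Lemma~\ref{lem:D}(i), a subsequence of the successor converges to $\theta+rg$ for some $g\in\cD(\theta,x)$. If $U(\omega_i)>0$, then for large $n$ neuron $i$ is alive in $\theta_n$ and hence in $\theta_n^+$. Thus $U(\omega_i^+)\ge0$.

The set in (ii) is closed by a diagonal argument. The trap property follows by taking steps in $\cZ_n$ with the samples $(x_n,y_n)$ and passing to the limit in the same way.
\end{proof}

\section{Accumulation points of SGD processes in the training of deep ANNs}\label{sec:deep}

In this section we prove Theorem~\ref{thm:deep}. Lemma~\ref{lem:slope} bounds slopes at inner points by a multiple of $|\theta|^2$ throughout $\cZ_*$. Proposition~\ref{prop:steep} turns one non-zero slope into arbitrarily large ones. Proposition~\ref{prop:flat} combines the two.

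\subsection{Upper estimates for the slopes of realization functions}

\begin{lemma}\label{lem:slope}
Assume Setting~\ref{set}, let $\theta\in\cZ_*$, $\eta>0$, $\varrho\in(0,1)$, and let $A\subseteq\cX^\circ\cap\{|x|\le\varrho\}$ be an open ball on which $\cN^\theta$ is affine with gradient $\xi$. Assume that $(x,\cN^\theta(x)\pm\eta)\in S$ for all $x\in A$. Then
\[
|\xi|\le\frac{|\theta|^2}{\gamma\eta(1-\varrho)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $\theta_n\to\theta$ be safe. The activation patterns $(\mathbf 1_{\{u^k_i(x)>0\}})_{k,i}$ of $\theta_n$ divide $A$ into a bounded number of convex sets. One of these has volume bounded below uniformly in $n$, and so it contains a ball with radius bounded below. After passing to a subsequence, there is a fixed ball $A'\subseteq A$ on which all $\theta_n$ have one and the same pattern.

On $A'$ the vector $\delta^1$ belonging to $J(\theta_n,\cdot)$ is a constant $\delta_n$, and $\delta_n$ converges to some $\delta$. The affine functions $\cN^{\theta_n}|_{A'}$ converge to $\cN^\theta|_{A'}$, so $\xi=(W^1)^\top\delta$.

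Let $x$ be the centre of $A'$ and let $\delta_i\ne0$. Then neuron $i$ is alive in $\theta_n$ for large $n$. Take a successor at $(x,\cN^\theta(x)-\eta\operatorname{sign}\delta_i)$. Its $i$-th first-layer row converges to $\omega_i-2\gamma\eta|\delta_i|\bar x$. Since the neuron does not die, \eqref{eq:kill} gives $2\gamma\eta|\delta_i|(1-\varrho)\le\sqrt2\,|\omega_i|$. The claim now follows from $|\xi|\le\sum_i|\delta_i||\omega_i|$.
\end{proof}

\subsection{Steepening of realization functions inside traps}

\begin{prop}\label{prop:steep}
Assume Setting~\ref{set}, let $O$ be open, let $\cZ$ be an $(O,\gamma)$-trap, let $\vartheta\in\cZ$, and let $x_0$ be an inner point of $\vartheta$ near which $\cN^\vartheta$ is affine with gradient $\xi\ne0$. Let
\[
0<\beta<\frac{2\sqrt{L-1}}{|\bar x_0|}.
\]
Then there are $c>0$, $\theta_n\in\cZ$, and $z_n\in\cX^\circ$ such that $\cN^{\theta_n}$ is affine near $z_n$ and
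\[
|\theta_n|\to\infty,\qquad z_n\to x_0,\qquad \cN^{\theta_n}(z_n)\to\cN^\vartheta(x_0),\qquad |\nabla\cN^{\theta_n}(z_n)|\ge c\,|\theta_n|^\beta .
\]
If $L=2$, then in addition the numbers $|\omega_i|^2-|W^2_{1,i}|^2$ are the same for $\theta_n$ as for $\vartheta$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:steep}]
Fix $R>|\vartheta|$. In this proof $C$ denotes constants which depend only on $R$ and the architecture, and $\varepsilon>0$ is chosen sufficiently small after $R$ has been fixed. Let
\[
x_1=x_0+\varepsilon\xi/|\xi|,\qquad y=\cN^\vartheta(x_0)+\varepsilon|\xi|/2,
\]
and for a function $\varphi$ on $\cX$ write $\Delta\varphi=\varphi(x_1)-\varphi(x_0)$. Define the margins
\[
\fm_1(\theta)=\cN^\theta(x_1)-y,\qquad \fm_0(\theta)=y-\cN^\theta(x_0),\qquad \fm=\min\{\fm_0,\fm_1\}.
\]
Then $\fm(\vartheta)=\varepsilon|\xi|/2$. On the compact set $\Omega=\{|\theta|\le R,\ \fm(\theta)\ge0\}$ we have
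\begin{equation}\label{eq:small}
|\Delta u^k|\le C\varepsilon\quad\text{for all }k,\qquad\text{and}\qquad 0\le\fm\le\tfrac12\Delta\cN^\theta\le C\varepsilon .
\end{equation}

\emph{Step 1: A curve in $\cZ$.} Let $F_1(\theta)=\cD(\theta,x_1)$ and $F_0(\theta)=-\cD(\theta,x_0)$. Let $F(\theta)$ be the convex hull of the union of those $F_j(\theta)$ for which $\fm_j(\theta)=\fm(\theta)$. The map $F$ has the properties in Lemma~\ref{lem:D}(i).

Start in $\vartheta$ and repeat the following until $\Omega$ is left. If $\fm_1\le\fm_0$, take a step of size $\tau$ at $x_1$; otherwise take a step of size $-\tau$ at $x_0$. The labels of these steps differ from $y$ by at most $\fm+\tau/(2\gamma)$. By \eqref{eq:small} the steps are therefore available for small $\varepsilon,\tau>0$.

Give each step the duration $\tau$ and interpolate linearly. These polygons are uniformly Lipschitz. Along a sequence $\tau\to0$ they converge locally uniformly, and their exit times converge to some $T\in(0,\infty]$. A locally uniform limit of Euler polygons for a map with the properties in Lemma~\ref{lem:D}(i) solves the associated differential inclusion \cite[Chapter~1, Section~4, Theorem~1]{AC}. We obtain a Lipschitz curve $(\theta_t)$ in $\cZ\cap\Omega$ which starts in $\vartheta$ and satisfies for almost all $t<T$ that
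\begin{equation}\label{eq:flow}
\dot\theta=\alpha_1g_1-\alpha_0g_0,\qquad g_j\in\cD(\theta,x_j),\qquad\alpha_j\ge0,\qquad\alpha_0+\alpha_1=1,
\end{equation}
where $\alpha_j=0$ unless $\fm_j=\fm$. If $T<\infty$, then $|\theta_T|=R$ or $\fm(\theta_T)=0$.

For almost all $t$ we have $\dot\fm=\dot\fm_j$ whenever $\fm_j=\fm$. Lemma~\ref{lem:D}(iii) thus gives
\begin{equation}\label{eq:margin}
\dot\fm=\alpha_1\dot\fm_1+\alpha_0\dot\fm_0=|\dot\theta|^2 .
\end{equation}

\emph{Step 2: Balancedness.} By \eqref{eq:flow} and Lemma~\ref{lem:D}(ii), for each hidden neuron the squared norm of its incoming weights and bias minus the squared norm of its outgoing weights is constant in $t$. This gives the last assertion of the proposition.

Write $\theta=(\theta^{(1)},\theta^{(+)})$, where $\theta^{(1)}=(W^1,B^1)$. Summing over neurons and layers shows for $2\le k\le L$ that $|W^k|^2-|\theta^{(1)}|^2-\sum_{j=2}^{k-1}|B^j|^2$ is constant. Hence $|W^k|^2\ge|\theta^{(1)}|^2-|\vartheta|^2$. The function $\rho=(1+L|\vartheta|^2+|\theta^{(+)}|^2)^{1/2}$ therefore satisfies
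\begin{equation}\label{eq:rho}
\rho\ge1,\qquad \sqrt{L-1}\,|\theta^{(1)}|\le\rho,\qquad|\theta|\le\sqrt2\,\rho,\qquad\dot\rho\le|\dot\theta^{(+)}| .
\end{equation}

\emph{Step 3: A lower bound for the speed of the first layer.} We claim that for almost all $t<T$
\begin{equation}\label{eq:speed}
\fm\le|\bar x_0|\,|\theta^{(1)}|\,|\dot\theta^{(1)}|+C\varepsilon|\dot\theta| .
\end{equation}
Let $A^k_j$ be $\alpha_j$ times the vector $\delta^k$ of $g_j$. Since $\dot B^k=A_1^k-A_0^k$, we have $|A_1^k-A_0^k|\le|\dot\theta|$. Fix $k<L$ and put $Z=(W^{k+1})^\top A_1^{k+1}$. Lemma~\ref{lem:D}(ii) gives the following for every $i$.
\begin{itemize}
\item If $u_i^k$ is positive at one of the points $x_0,x_1$, then $|A^k_{1,i}-Z_i|\le C|\dot\theta|$.
\item If $u_i^k$ is negative at one of the points $x_0,x_1$, then $|A^k_{1,i}|\le|\dot\theta|$.
\end{itemize}
If only the first case occurs, then $\Delta h^k_i=\Delta u^k_i$. If only the second occurs, then $\Delta h_i^k=0$. If both occur, then $|Z_i|+|A^k_{1,i}|\le C|\dot\theta|$. If neither occurs, then $\Delta h_i^k=\Delta u_i^k=0$. In all four situations \eqref{eq:small} yields
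\[
|Z_i\,\Delta h^k_i-A^k_{1,i}\,\Delta u^k_i|\le C\varepsilon|\dot\theta| .
\]
Since $\ip{Z}{\Delta h^k}=\ip{A_1^{k+1}}{\Delta u^{k+1}}$, summing over $i$ and $k$ gives
\[
\alpha_1\Delta\cN^\theta=\ip{A^L_1}{\Delta u^L}\le\ip{A_1^1}{\Delta u^1}+C\varepsilon|\dot\theta|\le\varepsilon|A_1^1|\,|\theta^{(1)}|+C\varepsilon|\dot\theta| .
\]
Moreover $|2\alpha_1-1|=|\dot B^L|\le|\dot\theta|$, so \eqref{eq:small} implies $\fm\le\alpha_1\Delta\cN^\theta+C\varepsilon|\dot\theta|$.

Finally, $\dot\theta^{(1)}=A_1^1\bar x_1^\top-A_0^1\bar x_0^\top$. With $e=\xi/|\xi|$, the vector $(e,-\ip{e}{x_0})$ has norm at most $|\bar x_0|$, is orthogonal to $\bar x_0$, and has scalar product $\varepsilon$ with $\bar x_1$. Applying $\dot\theta^{(1)}$ to it shows that $\varepsilon|A_1^1|\le|\bar x_0||\dot\theta^{(1)}|$. This proves \eqref{eq:speed}.

\emph{Step 4: Growth of the margin.} By \eqref{eq:margin} and \eqref{eq:speed}, $\fm$ is non-decreasing and $\dot\fm$ is bounded away from zero. As $\fm$ is bounded, we get $T<\infty$ and $|\theta_T|=R$.

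Multiply \eqref{eq:speed} by $|\dot\theta^{(+)}|$ and use $2|\dot\theta^{(1)}||\dot\theta^{(+)}|\le|\dot\theta|^2$, \eqref{eq:margin}, and \eqref{eq:rho}. For small $\varepsilon$ this gives
\[
\fm\,\dot\rho\le\Bigl(\frac{|\bar x_0|}{2\sqrt{L-1}}+C\varepsilon\Bigr)\rho\,\dot\fm\le\frac{\rho\,\dot\fm}{\beta}.
\]
Hence $\fm/\rho^\beta$ is non-decreasing. With $\rho_0$ denoting the initial value of $\rho$, we obtain
\[
\frac{2\fm(\theta_T)}{\varepsilon}\ge cR^\beta,\qquad\text{where }c=|\xi|(\sqrt2\,\rho_0)^{-\beta}\text{ does not depend on }R\text{ or }\varepsilon .
\]

The segment $[x_0,x_1]$ contains a subsegment along which $\cN^{\theta_T}$ runs from $y-\fm(\theta_T)$ to $y+\fm(\theta_T)$ and stays between these values. The function $\cN^{\theta_T}$ is continuous with finitely many affine pieces. So every neighbourhood of this subsegment contains a point $z$ near which $\cN^{\theta_T}$ is affine with $|\nabla\cN^{\theta_T}(z)|\ge cR^\beta$. By \eqref{eq:small} we can arrange that $|z-x_0|+|\cN^{\theta_T}(z)-\cN^\vartheta(x_0)|\le1/R$. Letting $R\to\infty$ finishes the proof.
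\end{proof}

\subsection{Non-convergence analysis for deep ANNs}

For $L=2$ we write $\cN^\theta(x)=c+\sum_jv_j\sigma(u_j(x))$, where $u_j(x)=\ip{\omega_j}{\bar x}$. A step of size $r$ at $x$ then reads
\begin{equation}\label{eq:shallowstep}
c^+=c+r,\qquad v_j^+=v_j+r\sigma(u_j(x)),\qquad \omega_j^+=\omega_j+rD_jv_j\bar x,
\end{equation}
where $D_j=1$ if $u_j(x)>0$, $D_j=0$ if $u_j(x)<0$, and $D_j\in[0,1]$ otherwise. Put $\lambda=|\bar x|^2$, $u_j=u_j(x)$, and $u_j^+=u_j+r\lambda D_jv_j$. The contribution of neuron $j$ to the output at $x$ changes by
\begin{equation}\label{eq:mono}
v_j^+\sigma(u_j^+)-v_j\sigma(u_j)=
\begin{cases}
r(\lambda v_j^2+u_ju_j^+)&\colon u_j>0,\ u_j^+>0,\\
-v_ju_j&\colon u_j>0,\ u_j^+\le0,\\
v_j\sigma(r\lambda D_jv_j)&\colon u_j=0,\\
0&\colon u_j<0 .
\end{cases}
\end{equation}
In the second case $rv_j<0$. Hence each of these numbers is zero or has the sign of $r$.

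\begin{prop}\label{prop:flat}
Assume Setting~\ref{set} and let $O\subseteq\cX^\circ\times\R$ be open. Assume either that $L\ge3$, $O\subseteq S$, and $\cZ=\cZ_*$, or that $L=2$ and $\cZ$ is an $(O,\gamma)$-trap. Then for every $\vartheta\in\cZ$ the function $\cN^\vartheta$ is locally constant on the set of inner points of $\vartheta$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Suppose not. Since $\cN^\vartheta$ is continuous and piecewise affine, there is then an inner point $x_0$ as in Proposition~\ref{prop:steep}. Let $y_0=\cN^\vartheta(x_0)$, and choose $\eta>0$ with $\{x_0\}\times[y_0-\eta,y_0+\eta]\subseteq O$.

Let $L\ge3$. By \eqref{eq:geometry} and Lemma~\ref{lem:trap}(i) we may apply Proposition~\ref{prop:steep} with some $\beta>2$. For large $n$, Lemma~\ref{lem:slope} applies to $\theta_n$ and a small ball around $z_n$, with $\varrho=(1+|x_0|)/2$. It gives $|\nabla\cN^{\theta_n}(z_n)|\le C|\theta_n|^2$ with $C$ independent of $n$. This contradicts $\beta>2$.

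Let $L=2$ and apply Proposition~\ref{prop:steep} with $\beta=1$. After moving $z_n$ slightly, we may assume that $u_j(z_n)\ne0$ whenever $\omega_j\ne0$. The slopes at $z_n$ diverge and $|\omega_j|^2-v_j^2$ is bounded. So along a subsequence there is an index $i$ for which $\theta_n$ satisfies
\[
u_i(z_n)>0,\qquad |v_i|\to\infty,\qquad |\omega_i|\le2|v_i| .
\]
Take a step of size $r=2\gamma\eta\operatorname{sign}v_i$ at $z_n$. Afterwards $u_i^+(z_n)>0$ and $|\omega_i^+|\le C|v_i|$. Also, $v_i^+$ has the sign of $v_i$ and satisfies $|v_i^+|\ge|v_i|$. By \eqref{eq:mono} the output at $z_n$ has moved by at least $|r|v_i^2$ in the direction $\operatorname{sign}v_i$.

Take a second step at $z_n$ with label $y_0$. Its size $r'$ satisfies $r'v_i^+<0$ for large $n$, and $|r'|\to\infty$. By \eqref{eq:kill} we get $U(\omega_i^++r'v_i^+\bar z_n)<0$ for large $n$. This is impossible in a trap.
\end{proof}

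\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The complement of $\cZ_*$ is covered by the interiors of countably many compact balls which do not meet $\cZ_*$. Such a ball contains no safe sequence. By Lemma~\ref{lem:occupation} it is almost surely visited only finitely often, and it is a null set for every stationary distribution. This proves (i). Item (ii) is Proposition~\ref{prop:flat} with $O$ the interior of $S$, together with Lemma~\ref{lem:trap}(i).

For (iii), choose $s>0$ such that $|f(x)-f(z)|<\eta/2$ whenever $|x-z|<s$. Let $\theta\in\cZ_*$ and let $x\in\cX^\circ$ satisfy $|\cN^\theta(x)-f(x)|<\eta/2$. By (ii), the level set $\{\cN^\theta=\cN^\theta(x)\}$ is open and closed in the convex set $\{z\in\cX^\circ\colon|z-x|<s\}$. So $\cN^\theta$ is constant on this set.

Cover $\cX$ by finitely many open balls of radius $s/2$ with centres in $\cX$. By \eqref{eq:band} there is $\mu_0>0$ such that $X$ lies in each of them with probability at least $\mu_0$. If $\E[(\cN^\theta(X)-f(X))^2]<\mu_0\eta^2/4$, then each ball contains a point $x$ as above, and $\cN^\theta$ is constant on $\cX$. This proves (iii) with $\kappa=\min\{\mu_0\eta^2/4,\Var(f(X))\}>0$.

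For (iv), suppose first that $\cN^\theta$ takes a value in the interior of $I$ on $\cX^\circ$. By (ii) the corresponding level set is open and closed in $\cX^\circ$, so $\cN^\theta$ is constant. Otherwise $\cN^\theta(\cX)$ lies on one side of the interior of $I$. Then almost surely $|\cN^\theta(X)-Y|\ge|y-Y|$ for an endpoint $y$ of $I$. In both cases $\cL(\theta)\ge\Var(Y)$.
\end{proof}

\section{SGD processes in the training of ANNs with one hidden layer}\label{sec:shallow}

Throughout this section $L=2$, and we use the notation of \eqref{eq:shallowstep}. Proposition~\ref{prop:dead} shows that no neuron is alive in a trap for noisy data. Its proof rests on Proposition~\ref{prop:flat} and on Lemma~\ref{lem:single}, which produces an inner point without any stability assumption on the parameters. Proposition~\ref{prop:generic} transfers the result to generic noise-free data. Proposition~\ref{prop:bounded} deals with unbounded parameters.

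\subsection{Repeated steps with a single sample}

\begin{lemma}\label{lem:single}
Let $\tau\in(0,1/2]$, let $I$ be a finite set, and let the real numbers $p_{j,n},q_{j,n},\zeta_n,H_n,s_n$ satisfy for all $j\in I$, $n\in\N_0$ that
\begin{gather*}
p_{j,n}+q_{j,n}>0,\qquad H_n=\tfrac14\textstyle\sum_{k\in I}(p_{k,n}^2-q_{k,n}^2),\qquad s_n=-\tau(H_n+\zeta_n),\\
p_{j,n+1}=(1+s_n)p_{j,n},\qquad q_{j,n+1}=(1-s_n)q_{j,n},\qquad\zeta_{n+1}=\zeta_n+s_n .
\end{gather*}
Then $\inf_n|s_n|=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Suppose that $\inf_n|s_n|>0$. Then $I\neq\emptyset$, since otherwise $s_n=-\tau(1-\tau)^n\zeta_0$. The assumptions are invariant under the symmetry $(p,q,\zeta,H,s)\mapsto(q,p,-\zeta,-H,-s)$.

Let $Q_n=\sum_jq_{j,n}^2$. On $(-\infty,1)$ the function $(1-s)e^s$ is positive, increases up to the value $1$ at $s=0$, and then decreases. So there is $\kappa<1$ with
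\begin{equation}\label{eq:Q}
Q_{n+1}e^{2\zeta_{n+1}}\le\kappa\,Q_ne^{2\zeta_n}\qquad\text{whenever }s_n<1 .
\end{equation}
Let $i\in I$ maximize $|q_{i,0}|/|p_{i,0}|\in[0,\infty]$. All $p_j$ are multiplied by the same factors, and so are all $q_j$. Hence, if $|q_{j,n}|\ge|p_{j,n}|$ for some $j$, then the same holds for $i$, and this forces $q_{i,n}>0$. Therefore
\begin{equation}\label{eq:sign}
q_{i,n}\le0\quad\Longrightarrow\quad p_{j,n}>|q_{j,n}|\ \text{ for all }j\in I .
\end{equation}

Call $n$ an \emph{upward jump} if $s_n\ge1$, and call the jump \emph{critical} if moreover $q_{i,n}\le0$. The sign of $q_{i,n}$ changes only at upward jumps, and of two consecutive upward jumps at least one is critical. At a critical upward jump \eqref{eq:sign} gives $H_n>0$ and thus
\begin{equation}\label{eq:critical}
\zeta_n\le-s_n/\tau\le-2s_n .
\end{equation}
Downward jumps and critical downward jumps are defined through the symmetry. At a critical downward jump we have $\zeta_n\ge2$ and $q_{j,n}>0$ for all $j$.

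\emph{Case 1: One type of jump occurs only finitely often.} By symmetry we may assume that there are finitely many upward jumps. Then $Q_ne^{2\zeta_n}\to0$ by \eqref{eq:Q}. Let $n$ be large. If $\zeta_n<0$, then $\zeta_{n+1}<1$. If $\zeta_n\ge0$, then
\[
\zeta_{n+1}\le(1-\tau)\zeta_n+\tau Q_n/4\le(1-\tau)\zeta_n+\tau/2 .
\]
Hence eventually $\zeta_n<1$. So there are only finitely many critical downward jumps, and thus only finitely many downward jumps. By symmetry, eventually $\zeta_n>-1$, and $e^{-2\zeta_n}\sum_jp_{j,n}^2\to0$. It follows that $H_n\to0$. Now $\zeta_{n+1}=(1-\tau)\zeta_n-\tau H_n$ gives $\zeta_n\to0$ and $s_n\to0$, a contradiction.

\emph{Case 2: Both types occur infinitely often.} Let $n_1$ be a critical downward jump which is preceded by an upward jump, and let $n_0$ be the last upward jump before $n_1$. Put $s=s_{n_0}$ and $z=-\zeta_{n_0+1}$. Since $q_{i,n_1}>0$, we have $q_{i,n_0+1}>0$. Hence $s>1$ and $n_0$ is critical. By \eqref{eq:critical},
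\[
z\ge s\qquad\text{and}\qquad s/\tau\le z+s\le2z .
\]
As $\zeta_{n_1}\ge2$, there is $n\in(n_0,n_1)$ with $\zeta_n<2\le\zeta_{n+1}$. Then $0<s_n<1$, so $\zeta_n>1$, $H_n<-1$, and $Q_n>4$. By \eqref{eq:Q} we get $Q_{n_0+1}\ge4e^{2+2z}\ge3z^2$.

By \eqref{eq:sign} we have $p_{j,n_0+1}>\frac{s+1}{s-1}|q_{j,n_0+1}|$ for all $j$. Consequently
\[
H_{n_0+1}\ge\frac{s}{(s-1)^2}\,Q_{n_0+1}\ge\frac{Q_{n_0+1}}{z}\ge3z .
\]
Thus $t=-s_{n_0+1}=\tau(H_{n_0+1}-z)$ satisfies $t\ge2\tau z\ge s$. But then
\[
p_{j,n_0+2}+q_{j,n_0+2}\le\Bigl((t+1)\frac{s-1}{s+1}-(t-1)\Bigr)p_{j,n_0+1}\le0,
\]
which contradicts the assumptions.
\end{proof}

\subsection{Traps for noisy data}

\begin{prop}\label{prop:dead}
Assume Setting~\ref{set} with $L=2$ and $\gamma\le1/4$, let $f\in C(\cX,\R)$, $\eta>0$, and $O=\{(x,y)\in\cX^\circ\times\R\colon|y-f(x)|<\eta\}$, and let $\cZ$ be an $(O,\gamma)$-trap. Then no element of $\cZ$ has a neuron which is alive.
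\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:dead}]
\emph{Step 1: If $\theta\in\cZ$ and $x$ is an inner point of $\theta$, then $u_j(x)\le0$ for all $j$.}
Suppose not. Among the elements of $\cZ$ which violate the claim, choose $\theta$ with the largest number of non-zero rows $\omega_j=(w_j,b_j)$. There is an open ball $A$ of inner points such that no $u_j$ with $\omega_j\ne0$ has a zero in $A$ and such that $I=\{j\colon u_j>0\text{ on }A\}$ is non-empty.

Take a step of small size $r$ at some $x\in A$. The result again violates the claim at $x$, and the non-zero rows remain non-zero. By maximality the zero rows remain zero. Proposition~\ref{prop:flat} therefore gives for all small $r$ that
\[
0=\nabla\cN^{\theta^+}(x)=\textstyle\sum_{j\in I}(v_j+ru_j(x))(w_j+rv_jx).
\]
The coefficient of $r$ is $\sum_{j\in I}\bigl((w_jw_j^\top+v_j^2\,\mathrm{Id})x+b_jw_j\bigr)$, and it vanishes for all $x\in A$. Hence $v_j=0$ for all $j\in I$. The same reasoning applies to $\theta^+$ for small $r\ne0$, but $v_j^+=ru_j(x)\ne0$. This is a contradiction.

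\emph{Step 2: If neuron $i$ is alive in some $\theta\in\cZ$, then it is alive in some element of $\cZ$ which has an inner point.}
Choose $x\in\cX^\circ$ with $u_i(x)>0$ and take repeated steps at $x$. We use the label $f(x)$, unless this would make some positive $u_j(x)$ non-positive. In that exceptional case $v_j\neq0$, and we use a nearby label for which
\[
u_j^+(x)<0,\qquad u_i^+(x)\ne0,\qquad U(\omega_i^+)\ne0 .
\]
This is possible because the last two conditions exclude at most two labels. By induction and the trap property, at all times $u_i(x)\ne0$ and neuron $i$ is alive.

A neuron with $u_j(x)<0$ is not changed by these steps, so there are at most $\ell_1$ exceptional steps. After them the set $I=\{j\colon u_j(x)>0\}$ can only grow, and so it is eventually constant. From then on let $\lambda=|\bar x|^2$ and
\[
p_j=u_j(x)+\sqrt\lambda\,v_j,\qquad q_j=u_j(x)-\sqrt\lambda\,v_j,\qquad\zeta=\sqrt\lambda\,(c-f(x)),\qquad s=\sqrt\lambda\,r .
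\]
By \eqref{eq:shallowstep} these quantities satisfy the assumptions of Lemma~\ref{lem:single} with $\tau=2\gamma$. Hence $x$ is an inner point after finitely many steps.

\emph{Step 3: Conclusion.} Suppose that the proposition fails. By Step~2 there is $\theta\in\cZ$ with an inner point $x$ and a neuron which is alive. The set $E=\{z\in\cX\colon u_j(z)\le0\text{ for all }j\}$ is closed, convex, and different from $\cX$. By Step~1 its interior $E^\circ$ contains $x$. So there is $x_*\in\cX^\circ\cap\partial E$ with $[x,x_*)\subseteq E^\circ$.

Consider a step of size $r$ at an inner point $z\in E^\circ$. It changes no $v_j$. It also changes no non-zero row $\omega_j$, since such rows have $u_j(z)<0$. The point $z$ remains inner if $|r|$ is smaller than a bound which depends only on $\gamma$, the $v_j$, and $\eta-|c-f(z)|$. By Step~1, a zero row then becomes a non-positive multiple of $\bar z$, and by \eqref{eq:geometry} it stays inactive on $\cX$. Such a step therefore adds the constant $r$ to the realization and leaves $E$ unchanged.

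With finitely many of these steps we first reach $c=f(x)$. We then move $z$ along $[x,x_*)$ in small increments, restoring $c=f(z)$ each time. Once $z$ is close to $x_*$, the point $x_*$ is inner. Then some points outside $E$ are inner as well, which contradicts Step~1.
\end{proof}

\subsection{Traps for generic continuous target functions}

For $f\in C(\cX,\R)$ let $\Gamma_f=\{(x,f(x))\colon x\in\cX^\circ\}$.

\begin{prop}\label{prop:generic}
There is a residual set $\cR\subseteq C(\cX,\R)$ such that for every $f\in\cR$
\begin{enumerate}[(i)]
\item $f$ is not Lipschitz continuous on any open ball in $\cX$, and
\item for all $\ell_1\in\N$, $\gamma\in(0,1/4]$, no element of a $(\Gamma_f,\gamma)$-trap has a neuron which is alive.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For a given ball and a given $k\in\N$, the functions which are $k$-Lipschitz on the ball form a closed nowhere dense set. So (i) holds on a residual set.

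For $\ell_1,k\in\N$ let $\mathcal F_{\ell_1,k}$ be the set of all $f$ with the following property: for some $\gamma\in[1/(4k),1/4]$ there is a $(\Gamma_f,\gamma)$-trap which meets the compact set
\[
\{\theta\colon|\theta|\le k,\ \textstyle\max_iU(\omega_i)\ge1/k\}.
\]
By Lemma~\ref{lem:trap}(ii) the set $\mathcal F_{\ell_1,k}$ is closed.

Suppose that it has an interior point $f$. Then for some $\eta>0$ it contains all functions $f_n(x)=f(x)+\eta\cos(nx_1)$, where $x_1$ is the first coordinate of $x$. Every point of the set $O$ in Proposition~\ref{prop:dead} is a limit of points of $\Gamma_{f_n}$. Pass to a subsequence along which the associated learning rates converge to some $\gamma$. Lemma~\ref{lem:trap}(ii) then provides an $(O,\gamma)$-trap which meets the compact set above. This contradicts Proposition~\ref{prop:dead}.

Thus all sets $\mathcal F_{\ell_1,k}$ are nowhere dense, and (ii) holds outside their union.
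\end{proof}

\subsection{A priori bounds for safe sequences}

\begin{prop}\label{prop:bounded}
Assume Setting~\ref{set} with $L=2$, assume that $\P(X\in\partial\cX)=0$ and that $S$ projects onto $\cX$, and assume that there is no open ball $A\subseteq\cX$ for which $S\cap(A\times\R)$ is covered by finitely many graphs of Lipschitz functions. Let $\Lambda\in\R$ and let $(\theta_n)$ be a safe sequence with $\cL(\theta_n)\le\Lambda$ for all $n$. Then there is $\theta\in\cZ_*$ with $\cL(\theta)\le\Lambda$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
We pass to subsequences without changing the notation.

\emph{Step 1: Removal of neurons at the boundary.} We may assume for every $j$ that either $\omega_{j,n}=0$ for all $n$, or $\omega_{j,n}/|\omega_{j,n}|$ converges to some $\hat\omega_j$. Call $j$ \emph{negligible} in the first case, and also if $U(\hat\omega_j)\le0$. In the latter case $\ip{\hat\omega_j}{\bar x}<0$ on $\cX^\circ$.

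For each $k$ and all large $n$, a negligible neuron is inactive on $K_k$. As long as the inputs lie in $K_k$, it neither changes nor influences the other parameters. We replace each negligible neuron by the fixed neuron with $v_j=0$ and $\omega_j=\hat\omega_j=(0,\dots,0,-1)$. The new sequence is still safe, and it satisfies
\begin{equation}\label{eq:localrisk}
\limsup_{n\to\infty}\E\bigl[(\cN^{\theta_n}(X)-Y)^2\,\mathbf 1_{K_k}(X)\bigr]\le\Lambda\qquad\text{for all }k\in\N .
\end{equation}

Let $\rho_n=\max_j(|v_{j,n}|+|\omega_{j,n}|)$. Since $X$ has support $\cX$, \eqref{eq:localrisk} gives $|c_n|\le C(1+\rho_n^2)$. If $(\rho_n)$ is bounded, then $(\theta_n)$ has an accumulation point $\theta\in\cZ_*$, and \eqref{eq:localrisk} and $\P(X\in\partial\cX)=0$ show that $\cL(\theta)\le\Lambda$. It remains to exclude that $\rho_n\to\infty$. In that case we kill a neuron in at most three steps.

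\emph{Step 2: The first step.} We may assume that $(v_{j,n},\omega_{j,n})/\rho_n\to(v_j,\omega_j)$ and $c_n/\rho_n^2\to c$. Then $\cN^{\theta_n}/\rho_n^2$ converges uniformly to $c+\sum_jv_j\sigma(\ip{\omega_j}{\bar x})$, and this function vanishes on $\cX$ by \eqref{eq:localrisk}.

Fix $i$ with $(v_i,\omega_i)\ne0$. This neuron is not negligible. Choose an open ball $A$ with closure in $\cX^\circ$ such that, on this closure, $\ip{\hat\omega_i}{\bar x}>0$ and no $\ip{\hat\omega_j}{\bar x}$ vanishes. For large $n$ the set $I$ of active neurons is the same at all points of $A$ and for all $n$, and $\cN^{\theta_n}$ is affine on $A$. By \eqref{eq:localrisk} we may assume that $\cN^{\theta_n}|_A$ converges to an affine function $\varphi$.

Let $(x,y)\in S$ with $x\in A$, and put $r=2\gamma(y-\varphi(x))$. A successor at $(x,y)$, rescaled as above, has the limit
\[
v_j'=v_j+r\ip{\omega_j}{\bar x},\qquad\omega_j'=\omega_j+rv_j\bar x\qquad(j\in I),
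\]
with $c$ and the other neurons unchanged. We choose $(x,y)$ such that
\begin{equation}\label{eq:choice}
r\ne0,\qquad v_i'\ne0,\qquad U(\omega_i')\ne0 .
\end{equation}
To see that this is possible, note that $v_i'=0$ requires $\omega_i\ne0$ and $r=-v_i/\ip{\omega_i}{\bar x}$. Likewise, $U(\omega_i')=0$ requires $v_i\ne0$ and $rv_i=-\max_{z\in\cX}\ip{\omega_i}{\bar z}/\ip{\bar x}{\bar z}$. So \eqref{eq:choice} fails only on at most three Lipschitz graphs over $A$. As neuron $i$ does not die, we obtain $U(\omega_i')>0$.

Let $\psi(z)=c+\sum_jv_j'\sigma(\ip{\omega_j'}{\bar z})$. Then $\psi(x)$ is a sum of terms of the form \eqref{eq:mono}, each of which is zero or has the sign of $r$. The $i$-th term is not zero. This is clear from \eqref{eq:mono} if $\ip{\omega_i}{\bar x}>0$. Otherwise $\omega_i=0$, and $U(\omega_i')>0$ gives $rv_i>0$. Hence $\psi(x)\ne0$.

Let $V$ be the set of all $z\in\cX$ such that $v_j'\ne0$ and $\ip{\omega_j'}{\bar z}>0$ for some $j$. This set is non-empty and relatively open, and $\psi=c$ on $\cX\setminus V$. If $\psi$ vanished on $V$, then by continuity it would vanish on the connected set $\cX$. So there are $z\in\cX^\circ$ and $j$ with
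\[
\psi(z)\ne0,\qquad v_j'\ne0,\qquad\ip{\omega_j'}{\bar z}>0 .
\]

\emph{Step 3: Two more steps.} Fix $y'$ with $(z,y')\in S$ and put $r'=-2\gamma\psi(z)\neq0$. Take a successor at $(z,y')$. The residuals in this step are of order $\rho_n^2$. After division by $\rho_n^3$, the parameters of neuron $k$ converge to
\[
v_k''=r'\sigma(\ip{\omega_k'}{\bar z}),\qquad\omega_k''=r'D_kv_k'\bar z,
\]
where $D_k\in[0,1]$ and $D_j=1$. Neuron $j$ does not die, so $r'v_j'>0$ by \eqref{eq:geometry}. In particular $\ip{\omega_j''}{\bar z}>0$.

The new output biases are of order at most $\rho_n^2$. So the new realizations, divided by $\rho_n^6$, converge uniformly to a function whose value at $z$ is
\[
\chi=\textstyle\sum_kv_k''\sigma(\ip{\omega_k''}{\bar z}).
\]
Each summand is zero or has the sign of $r'$, and the $j$-th summand is not zero. Thus $\chi v_j''>0$.

Take one more successor at $(z,y')$. Its $j$-th row, divided by $\rho_n^9$, converges to $-2\gamma\chi v_j''\bar z$. By \eqref{eq:geometry}, neuron $j$ dies in this step for large $n$. This contradicts Lemma~\ref{lem:successor}.
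\end{proof}

\subsection{Non-convergence analysis for ANNs with one hidden layer}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $\cR$ be the set from Proposition~\ref{prop:generic}. We first check the assumptions of Proposition~\ref{prop:bounded}. In case (B) they follow from \eqref{eq:band}, since Lipschitz graphs are Lebesgue null sets. In case (A) the set $S$ is the graph of $f$. If finitely many Lipschitz graphs covered it over a ball, then by Baire's theorem $f$ would agree with one of these Lipschitz functions on a smaller ball. This is excluded by Proposition~\ref{prop:generic}(i).

Let $\varepsilon>0$ and suppose that $G=\{\cL\le\Var(Y)-\varepsilon\}$ contains a safe sequence. By Proposition~\ref{prop:bounded} there is $\theta\in\cZ_*\cap G$. The function $\cN^\theta$ is not constant on $\cX$, so $\theta$ has a neuron which is alive. In view of Lemma~\ref{lem:trap}(i), this contradicts Proposition~\ref{prop:generic}(ii) in case (A) and Proposition~\ref{prop:dead} in case (B).

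Lemma~\ref{lem:occupation} now gives (i). The Borel--Cantelli lemma gives (ii), and Fatou's lemma gives (iii).
\end{proof}

\begin{cor}\label{cor:slow}
Under the assumptions of Theorem~\ref{thm:shallow} there is a non-increasing sequence $(\gamma_n)_{n\in\N_0}\subseteq(0,\gamma]$ with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$ such that, for every initialization, the process \eqref{eq:sgd} with $\gamma_n$ in place of $\gamma$ satisfies
\[
\P\bigl(\limsup\nolimits_{n\to\infty}\cL(\Theta_n)\ge\Var(Y)\bigr)=1\qquad\text{and}\qquad\limsup\nolimits_{n\to\infty}\E[\cL(\Theta_n)]\ge\Var(Y).
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
Let $C_k$ be the constant in Theorem~\ref{thm:shallow}(i) for the learning rate $\gamma/k$ and $\varepsilon=1/k$. Divide $\N_0$ into consecutive finite blocks, where the $k$-th block has length at least $\max\{k,2^kC_k\}$, and use the learning rate $\gamma/k$ on the $k$-th block. Then $\sum_n\gamma_n=\infty$.

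The constant $C_k$ does not depend on the distribution of the process at the start of the block. So the $k$-th block contains a deterministic time $n_k$ with $\P(\cL(\Theta_{n_k})\le\Var(Y)-1/k)\le2^{-k}$. The claims follow from the Borel--Cantelli lemma and Fatou's lemma along $(n_k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} \textsc{Aubin, J.-P., and Cellina, A.} \emph{Differential Inclusions}. Springer, Berlin, 1984.

\bibitem{AIMM} \textsc{Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P.} What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In \emph{International Conference on Machine Learning} (2024).

\bibitem{BP} \textsc{Bolte, J., and Pauwels, E.} Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program. 188} (2021).

\bibitem{CKYG} \textsc{Chen, F., Kunin, D., Yamamura, A., and Ganguli, S.} Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. In \emph{Advances in Neural Information Processing Systems} (2023).

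\bibitem{CJRR} \textsc{Cheridito, P., Jentzen, A., Riekert, A., and Rossmannek, F.} A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions. \emph{J. Complexity 72} (2022).

\bibitem{CJR} \textsc{Cheridito, P., Jentzen, A., and Rossmannek, F.} Non-convergence of stochastic gradient descent in the training of deep neural networks. \emph{J. Complexity 64} (2021).

\bibitem{DDB} \textsc{Dieuleveut, A., Durmus, A., and Bach, F.} Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist. 48} (2020).

\bibitem{DHJ} \textsc{Do, T., Hannibal, S., and Jentzen, A.} Non-convergence to global minimizers in data driven supervised deep learning. arXiv:2410.10533 (2024).

\bibitem{DJR} \textsc{Do, T., Jentzen, A., and Riekert, A.} Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks. arXiv:2503.01660 (2025).

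\bibitem{Dohare} \textsc{Dohare, S., et al.} Loss of plasticity in deep continual learning. \emph{Nature 632} (2024).

\bibitem{DHL} \textsc{Du, S.~S., Hu, W., and Lee, J.~D.} Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \emph{Advances in Neural Information Processing Systems} (2018).

\bibitem{Dufort} \textsc{Dufort-Labb\'e, S., et al.} Maxwell's demon at work: Efficient pruning by leveraging saturation of neurons. arXiv:2403.07688 (2024).

\bibitem{HS} \textsc{Holzm\"uller, D., and Steinwart, I.} Training two-layer ReLU networks with gradient descent is inconsistent. \emph{J. Mach. Learn. Res. 23} (2022).

\bibitem{HJPRS} \textsc{Hutzenthaler, M., Jentzen, A., Pohl, K., Riekert, A., and Scarpa, L.} Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions. arXiv:2112.07369 (2021).

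\bibitem{IJR} \textsc{Ibragimov, S., Jentzen, A., and Riekert, A.} Convergence to good non-optimal critical points in the training of neural networks. arXiv:2212.13111 (2022).

\bibitem{JR} \textsc{Jentzen, A., and Riekert, A.} A proof of convergence for stochastic gradient descent in the training of artificial neural networks with ReLU activation for constant target functions. \emph{Z. Angew. Math. Phys. 73} (2022).

\bibitem{LJM} \textsc{Liang, S., Jacobs, T., and Mont\'ufar, G.} Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613 (2026).

\bibitem{LSSK} \textsc{Lu, L., Shin, Y., Su, Y., and Karniadakis, G.~E.} Dying ReLU and initialization: Theory and numerical examples. \emph{Commun. Comput. Phys. 28} (2020).

\bibitem{LL} \textsc{Lyu, K., and Li, J.} Gradient descent maximizes the margin of homogeneous neural networks. In \emph{International Conference on Learning Representations} (2020).

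\bibitem{PLSO} \textsc{Portilheiro, V., Liebana, S., Saxe, A., and Orbanz, P.} Renormalized entropy from symmetries: Simplicity bias and neural heat death. arXiv:2611.27889 (2026).

\bibitem{XZ} \textsc{Xu, J., and Zhu, H.} Overparametrized multi-layer neural networks: Uniform concentration of neural tangent kernel and convergence of stochastic gradient descent. \emph{J. Mach. Learn. Res. 25} (2024).

\bibitem{ZWLYZ} \textsc{Zhou, J., Wang, P., Lei, Y., Ying, Y., and Zhou, D.-X.} Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764 (2026).

\end{thebibliography}

\end{document}
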